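\documentclass{article}
\usepackage[letterpaper,textheight=9in,textwidth=6.5in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mmd}{\mathrm{MMD}}
\newcommand{\hf}{\widehat f}

\title{\bfseries An Elementary Proof of the Oracle Inequality\\
for Summary Learning in Simulation-Based Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In simulation-based inference, a summary statistic and a posterior estimator
can be trained together under a maximum mean discrepancy (MMD) loss.
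\citet{LT} proved an oracle inequality for this procedure using localized
Rademacher complexities, chaining and a concentration theorem for empirical
processes. We give a short, self-contained proof under the same assumption.
It applies Markov's inequality once, to a product of exponentiated excess
losses that are centered additively. Symmetrization of this product consists
of exact identities, and the covering assumption is needed at only one
radius. The resulting constants are explicit and do not depend on the
parameter dimension. The same proof applies to the sliced MMD.
\end{abstract}

\section{Introduction}

Simulation-based inference approximates a posterior distribution from $N$
simulated pairs of parameters and datasets. A dataset is usually
high-dimensional, so it is first reduced to a summary, from which an
inference network produces a distribution over the parameter. \citet{LT}
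study the joint training of these two maps. Their main theoretical result
(Theorem~4 there) bounds the expected squared MMD between the true and the
fitted posterior by an approximation error plus an estimation error of order
$1/(Nh^d)$, up to logarithmic and complexity factors. Here $h$ is the kernel
bandwidth and $d$ is the parameter dimension.

The difficulty lies in obtaining the rate $1/N$ when only \emph{empirical}
covering numbers are controlled. The variance of an excess loss is small
under the population law, whereas the cover depends on the sample. The
original proof connects the two through localization. It passes to a star
hull and invokes a uniform law that rests on Talagrand's inequality
\citep[Theorem~14.20]{Wai}. It then applies Dudley's entropy integral,
controls a random diameter by contraction, and solves for a critical radius.

\subsection{Main Contribution}

We prove the full oracle inequality without these tools. Let $g_f$ be the
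suitably scaled excess loss of a candidate $f$, and put $w_f=e^{-g_f}$. The
proof concerns a single random variable,
\begin{equation}\label{eq:G}
G=\prod_{j=1}^N\big(1+w_{\hf}(Z_j)-Pw_{\hf}\big),
\end{equation}
where $Z_1,\dots,Z_N\sim P$ is the training sample and $\hf$ minimizes the
empirical risk.

Minimality gives $\prod_j w_{\hf}(Z_j)\ge1$, and a large population risk
makes $1-Pw_{\hf}$ positive. Hence $G$ is exponentially large when $\hf$ is
poor. On the other hand, $\E G$ is controlled by the covering number. Each
factor is affine in $Pw_{\hf}$, so this mean can be replaced by a value on
an independent ``ghost'' sample without changing $\E G$. Exchanging points
between the two samples then produces products $\prod_j(1+\sigma_jt_j)$, and
for fixed $t$ such a product averages to exactly one over the signs
$\sigma_j$. Markov's inequality completes the argument.

\subsection{Related Works}

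Several methods give fast rates from empirical covers. The argument of
\citet{LBW}, presented in \citet[Theorem~11.4]{GKKW}, uses a ghost sample,
a second uniform deviation bound for squared losses, and Bernstein's
inequality. Offset Rademacher complexities \citep{LRS} replace localization
by a negative quadratic term; \citet{KRV} obtain exponential tails for them
from an exponential Efron--Stein inequality. \citet{GM} bound the excess risk
by a Shtarkov integral, which is the analogue of $\E G$ with factors
$w_f/Pw_f$. They control that integral through Talagrand's inequality.

The shortest earlier route known to us takes an exponential moment over a
single ghost sample, in the manner of \citet{Cat}; see \citet{GSZ}, and the
uniform Bernstein inequality of \citet[Lemma~21]{LHJ}. On that route a
second-moment term is kept in the exponent and moved to the ghost sample by
Jensen's inequality. Averaging over exchanges then needs a dedicated
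two-variable estimate, of the form $e^{a-b-Ca^2}+e^{b-a-Cb^2}\le2$ for small
$a,b$, and both the linear and the quadratic terms must be transferred to
the cover. For the product~\eqref{eq:G}, the Jensen step and the two-variable
estimate become identities, and no second moment enters the symmetrization
or the covering step.

The individual ingredients of our proof are known. Ghost samples go back to
\citet{VC}. The view of conditional kernel embeddings as least-squares
regressors is due to \citet{Gru} and \citet{PM}; \citet{CFG} and
\citet{MHST} use it to prove related MMD oracle inequalities. Exponentiated
excess losses are central in \citet{Zha} and \citet{vE}. Additively centered
products are the wealth processes of \citet{WR} and \citet{JJKO}. Products of
the form $\prod_j(1+\sigma_jt_j)$ appear in tests of symmetry \citep{RRLK}
and, for loss differences on a doubled sample, in \citet[Appendix~E]{WM}.
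Bounding a maximized likelihood by a sum over a cover is standard in log-loss
prediction \citep{OH}. What we have not found in earlier work is the
combination used here: exponentiating the loss and then centering it
additively.

\subsection{Notation}

The parameter is $\theta\in\R^d$, and $X=X^{(n)}\in\mathcal X^n$ denotes an
entire dataset. The prior and the simulator determine the law $P$ of
$Z=(\theta,X)$, and $Pg=\int g\,\dd P$. The training sample
$Z_1,\dots,Z_N$ is i.i.d.\ from $P$. We write $\mu^*_{\theta|V}$ for the
conditional law of $\theta$ given $V$, and $\E_X$ for expectation over a
fresh dataset with the training sample held fixed. The least number of balls
of radius $u$ that cover $\F$ in a pseudometric $d_N$ is
$\mathcal N(\F,d_N,u)$. As is implicit in \citet{LT}, the empirical minimizer
exists and all maps are measurable, including the fitted loss as a joint
function of the training sample and its argument.

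\subsection{Organization}

Section~\ref{sec:setup} defines the estimator. Section~\ref{sec:theory}
states the oracle inequality, and Section~\ref{sec:disc} discusses the scope
of the argument. Appendices~\ref{app:main} and~\ref{app:lemma} contain the
complete proof.

\section{Summary Learning and Posterior Inference}\label{sec:setup}

Let $\mathscr S$ be a class of maps $S:\mathcal X^n\to\R^p$. Let $\mathscr W$
be a class whose elements $W$ assign to each $s\in\R^p$ a probability measure
$\mu_W(\cdot|s)$ on $\R^d$. For $f=(S,W)$ in
$\F=\mathscr S\times\mathscr W$, write $\mu_f=\mu_W(\cdot|S(X))$.

For $h>0$, let
$\kappa_h(x,y)=(2\pi h^2)^{-d/2}\exp(-\|x-y\|^2/(2h^2))$. The squared MMD
\citep{Gre} is
\[
\mmd_h^2(\mu,\nu)=\iint\kappa_h\,\dd(\mu-\nu)\,\dd(\mu-\nu).
\]
The loss and the estimator of \citet{LT} are
\[
\ell_f(Z)=\iint\kappa_h\,\dd\mu_f\,\dd\mu_f
          -2\int\kappa_h(\theta,\cdot)\,\dd\mu_f,
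\qquad
\hf=(\widehat S,\widehat W)\in
\operatorname*{arg\,min}_{f\in\F}\frac1N\sum_{j=1}^N\ell_f(Z_j).
\]
The error of a candidate $f$ is measured by
\[
D(f)=\E_X\big[\mmd_h^2(\mu^*_{\theta|X},\mu_f)\big].
\]

\section{Theoretical Investigation}\label{sec:theory}

\subsection{Oracle Inequality}

The hypothesis is Assumption~1 of \citet{LT}, written in our notation.

\begin{assumption}\label{ass}
The following hold for some $\varepsilon\ge0$ and $T_1,T_2\ge1$.
\begin{enumerate}
\item There is $f^*\in\F$ with $D(f^*)\le\varepsilon$.
\item For any points $z_1,\dots,z_N$, the pseudometric
$d_N(f,f')=\big(\frac1N\sum_{j}(\ell_f(z_j)-\ell_{f'}(z_j))^2\big)^{1/2}$
satisfies $\mathcal N(\F,d_N,u)\le(T_1/u)^{T_2}$ whenever
$\varepsilon\le u\le\sup_{f,f'\in\F}d_N(f,f')$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Oracle inequality]\label{thm}
Under Assumption~\ref{ass}, with probability at least $1-1/N$,
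\[
\E_X\big[\mmd_h^2\big(\mu^*_{\theta|X},\mu^*_{\theta|\widehat S(X)}\big)\big]
\;\le\;D(\hf)\;\le\;
23\,\varepsilon+340\,\frac{T_2\log\big(T_1N(2+h^d)\big)}{Nh^d}.
\]
\end{theorem}

\begin{remark}
This is Theorem~4 of \citet{LT} with $C_1=23$ and $C_2=340$; the original
statement allows both constants to depend on $d$. There is no restriction on
$N$, $h$ or $\varepsilon$. We have not optimized the constants.
\end{remark}

\subsection{Example: Sliced Maximum Mean Discrepancy}

The proof uses the kernel only through a representation
$\kappa(\theta,\theta')=\langle\phi(\theta),\phi(\theta')\rangle$ in a
separable Hilbert space and a bound $\|\phi\|^2\le K$. Let $k_h$ be the
univariate Gaussian kernel, and let $\lambda$ be uniform on the unit sphere
$\mathbb S^{d-1}$. The sliced MMD is the MMD of the kernel
$\E_\lambda[k_h(\lambda^T\theta,\lambda^T\theta')]$, for which one can take
\[
\phi(\theta)(\lambda,t)=k_{h/\sqrt2}(\lambda^T\theta,t)
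\quad\text{in } L^2(\mathbb S^{d-1}\times\R),
\qquad K=(2\pi h^2)^{-1/2}.
\]
Thus, if the loss, $D$ and Assumption~\ref{ass} all refer to the sliced MMD,
then Theorem~\ref{thm} holds for that discrepancy with $h$ in place of $h^d$.

\section{Discussion}\label{sec:disc}

One covering radius suffices because the entropy in Assumption~\ref{ass} is
logarithmic in the radius. For classes with polynomially growing entropy,
chaining can give better rates than a single-radius argument. The
applications in \citet{LT} to exponential families and to the large-sample
regime use the oracle inequality only through its statement, so
Theorem~\ref{thm} can be substituted there. Their network approximation
arguments are separate, and we have not revisited them.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\small

\bibitem[Catoni(2004)]{Cat}
O.~Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

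\bibitem[Chai et~al.(2026)]{CFG}
J.~Chai, J.~Fan and Y.~Gu. Neural generative distributional regression.
arXiv:2605.02062, 2026.

\bibitem[Gretton et~al.(2012)]{Gre}
A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel
two-sample test. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem[Gr\"unew\"alder et~al.(2012)]{Gru}
S.~Gr\"unew\"alder, G.~Lever, L.~Baldassarre, S.~Patterson, A.~Gretton and
M.~Pontil. Conditional mean embeddings as regressors. In \emph{ICML}, 2012.

\bibitem[Gr\"unwald and Mehta(2019)]{GM}
P.~Gr\"unwald and N.~Mehta. A tight excess risk bound via a unified
PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. In \emph{ALT}, 2019.
arXiv:1710.07732.

\bibitem[Gr\"unwald et~al.(2021)]{GSZ}
P.~Gr\"unwald, T.~Steinke and L.~Zakynthinou. PAC-Bayes, MAC-Bayes and
conditional mutual information: Fast rate bounds that handle general VC
classes. In \emph{COLT}, 2021. arXiv:2106.09683.

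\bibitem[Gy\"orfi et~al.(2002)]{GKKW}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk. \emph{A Distribution-Free
Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Jang et~al.(2023)]{JJKO}
K.~Jang, K.-S.~Jun, I.~Kuzborskij and F.~Orabona. Tighter PAC-Bayes bounds
through coin-betting. In \emph{COLT}, 2023. arXiv:2302.05829.

\bibitem[Kanade et~al.(2022)]{KRV}
V.~Kanade, P.~Rebeschini and T.~Va\v{s}kevi\v{c}ius. Exponential tail local
Rademacher complexity risk bounds without the Bernstein condition.
arXiv:2202.11461, 2022.

\bibitem[Lee et~al.(1996)]{LBW}
W.~S. Lee, P.~Bartlett and R.~Williamson. Efficient agnostic learning of
neural networks with bounded fan-in. \emph{IEEE Transactions on Information
Theory}, 42, 1996.

\bibitem[Li and Tang(2026)]{LT}
R.~Li and R.~Tang. Neural estimation of summary statistics for
simulation-based inference with non-asymptotic guarantees.
arXiv:2610.13031, 2026.

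\bibitem[Li, Han and Jun(2026)]{LHJ}
Y.~Li, H.~Han and K.-S.~Jun. Sign betting for misspecified regression:
Variance adaptivity and optimal approximation. arXiv:2610.20903, 2026.

\bibitem[Liang et~al.(2015)]{LRS}
T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss:
Localization through offset Rademacher complexity. In \emph{COLT}, 2015.

\bibitem[Martino et~al.(2026)]{MHST}
M.~Martino, B.~Hosseini, A.~Sagiv and A.~Taghvaei. On the error analysis of
triangular transport maps for conditional generation via MMD-based
objectives. arXiv:2610.33610, 2026.

\bibitem[Opper and Haussler(1999)]{OH}
M.~Opper and D.~Haussler. Worst case prediction over sequences under log
loss. In \emph{The Mathematics of Information Coding, Extraction and
Distribution}. Springer, 1999.

\bibitem[Park and Muandet(2020)]{PM}
J.~Park and K.~Muandet. A measure-theoretic approach to kernel conditional
mean embeddings. In \emph{NeurIPS}, 2020.

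\bibitem[Ramdas et~al.(2020)]{RRLK}
A.~Ramdas, J.~Ruf, M.~Larsson and W.~Koolen. Admissible anytime-valid
sequential inference must rely on nonnegative martingales.
arXiv:2009.03167, 2020.

\bibitem[van Erven et~al.(2015)]{vE}
T.~van Erven, P.~Gr\"unwald, N.~Mehta, M.~Reid and R.~Williamson. Fast rates
in statistical and online learning. \emph{Journal of Machine Learning
Research}, 16, 2015.

\bibitem[Vapnik and Chervonenkis(1971)]{VC}
V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative
frequencies of events to their probabilities. \emph{Theory of Probability
and Its Applications}, 16, 1971.

\bibitem[Wainwright(2019)]{Wai}
M.~Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic
Viewpoint}. Cambridge University Press, 2019.

\bibitem[Wang and Mao(2024)]{WM}
Z.~Wang and Y.~Mao. Generalization bounds via conditional $f$-information.
arXiv:2410.22887, 2024.

\bibitem[Waudby-Smith and Ramdas(2024)]{WR}
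I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables
by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86,
2024.

\bibitem[Zhang(2006)]{Zha}
T.~Zhang. Information-theoretic upper and lower bounds for statistical
estimation. \emph{IEEE Transactions on Information Theory}, 52, 2006.

\end{thebibliography}

\clearpage
\appendix

\section{Proof of the Main Result}\label{app:main}

We will use the following consequence of the mean value theorem:
\begin{equation}\label{eq:log}
\tfrac12(y-x)\le\log y-\log x\le2(y-x)
\qquad\text{for }\tfrac12\le x\le y\le2.
\end{equation}

\paragraph{Step 1: the loss is a squared distance.}
Let $\phi(\theta)=\kappa_{h/\sqrt2}(\theta,\cdot)\in L^2(\R^d)$. Convolving
two Gaussians gives
$\langle\phi(\theta),\phi(\theta')\rangle=\kappa_h(\theta,\theta')$, so
$\mmd_h(\mu,\nu)=\|\int\phi\,\dd\mu-\int\phi\,\dd\nu\|$. Put
\[
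K=(2\pi h^2)^{-d/2},\qquad Y=\phi(\theta),\qquad m_f=\int\phi\,\dd\mu_f .
\]
Then $\|Y\|,\|m_f\|\le\sqrt K$ and $\ell_f=\|m_f-Y\|^2-\|Y\|^2$. For $V=X$ or
$V=S(X)$ we have $\int\phi\,\dd\mu^*_{\theta|V}=\E[Y|V]$, and every bounded
$L^2(\R^d)$-valued function $m$ of $V$ satisfies
\begin{equation}\label{eq:pyth}
\E\|m-Y\|^2=\E\big\|m-\E[Y|V]\big\|^2+\E\big\|\E[Y|V]-Y\big\|^2,
\end{equation}
since the cross term has conditional mean zero.

Taking $V=S(X)$ gives $\E\|\E[Y|S(X)]-Y\|^2\le\E\|m_f-Y\|^2$. Expand both
sides by~\eqref{eq:pyth} with $V=X$ and cancel the common term. The result is
\[
\E\big\|\E[Y|S(X)]-\E[Y|X]\big\|^2\le\E\big\|m_f-\E[Y|X]\big\|^2=D(f).
\]
This holds for every $f=(S,W)$, which proves the first inequality of
Theorem~\ref{thm}.

By~\eqref{eq:pyth} with $V=X$, we also have
$P(\ell_f-\ell_{f^*})=D(f)-D(f^*)$. Moreover,
\[
|\ell_f-\ell_{f^*}|=|\langle m_f-m_{f^*},\,m_f+m_{f^*}-2Y\rangle|
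\le4\sqrt K\,\|m_f-m_{f^*}\|\le8K,
\]
and $\E\|m_f-m_{f^*}\|^2\le2D(f)+2\varepsilon$. Hence
$g_f=(\ell_f-\ell_{f^*})/(64K)$ satisfies
\begin{equation}\label{eq:mom}
|g_f|\le\frac18,\qquad
Pg_f\ge\frac{D(f)-\varepsilon}{64K},\qquad
Pg_f^2\le\frac{D(f)+\varepsilon}{128K}.
\end{equation}

\paragraph{Step 2: a lower bound on the product.}
Let $w_f=e^{-g_f}$, which takes values in $[\frac34,\frac54]$, and let
$c=1-Pw_{\hf}$, so that $|c|\le\frac14$. From~\eqref{eq:mom} and
$e^{-x}\le1-x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:c}
c\ge Pg_{\hf}-Pg_{\hf}^2\ge\frac{D(\hf)-3\varepsilon}{128K}.
\end{equation}
The product~\eqref{eq:G} is $G=\prod_j(w_{\hf}(Z_j)+c)>0$. Since $\hf$
minimizes the empirical risk, $\sum_j\log w_{\hf}(Z_j)\ge0$. If $c\ge0$, the
left inequality in~\eqref{eq:log} therefore gives
\begin{equation}\label{eq:lower}
\log G\ge\sum_{j=1}^N\Big(\log w_{\hf}(Z_j)+\frac c2\Big)\ge\frac{Nc}{2}.
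\end{equation}

\paragraph{Step 3: an upper bound on the product.}
The following lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem}
Let $(w_f)_{f\in\F}$ be functions with values in $[\frac34,\frac54]$. Suppose
that for any $z_1,\dots,z_N$ there is a set $A\subset\F$ with $|A|\le M$ such
that every $f\in\F$ has an $a\in A$ with $\sum_j|w_f(z_j)-w_a(z_j)|\le Nr$.
Then, for any estimator $\hf$ with values in $\F$, the product~\eqref{eq:G}
satisfies $\E G\le M^2e^{4Nr}$.
\end{lemma}

Set
\[
u=\max\Big\{\varepsilon,\frac1{Nh^d}\Big\},\qquad
M=\big(T_1N(2+h^d)\big)^{T_2},\qquad r=\frac{5u}{256K}.
\]
On any $N$ points, at most $M$ balls of $d_N$-radius $u$ cover $\F$. Indeed,
one ball suffices if $u$ exceeds the diameter, and otherwise
Assumption~\ref{ass} applies. Since
$|w_f-w_a|\le\frac54|g_f-g_a|=\frac5{256K}|\ell_f-\ell_a|$, the
Cauchy--Schwarz inequality shows that the centers form a set $A$ as in
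Lemma~\ref{lem}.

By the lemma, Markov's inequality and $N\le M$, with probability at least
$1-1/N$,
\[
\log G\le\log(NM^2)+4Nr\le3\log M+4Nr.
\]
On this event $c\le6(\log M)/N+8r$. This follows from~\eqref{eq:lower} if
$c\ge0$, and is trivial if $c<0$. Now~\eqref{eq:c} yields
\[
D(\hf)\le3\varepsilon+20u+\frac{768K\log M}{N}
\le23\varepsilon+\frac{20+308\log M}{Nh^d}
\le23\varepsilon+\frac{340\log M}{Nh^d},
\]
where we used $K\le0.4\,h^{-d}$ and $M\ge2$. This is the second inequality of
Theorem~\ref{thm}. \qed

\section{Proof of the Technical Lemma}\label{app:lemma}

Let $Z_1',\dots,Z_N'$ be an independent copy of the training sample, and put
\[
H=\prod_{j=1}^N\big(1+w_{\hf}(Z_j)-w_{\hf}(Z_j')\big).
\]
Given the training sample, $\hf$ is fixed and the factors are independent.
Hence $\E H=\E G$.

For $\sigma\in\{-1,1\}^N$, let $H_\sigma$ be the value of $H$ after exchanging
$Z_j$ with $Z_j'$ wherever $\sigma_j=-1$ and recomputing the estimator. Call
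the recomputed estimator $f_\sigma$. The exchange preserves the joint law of
the two samples, so
\[
\E G=\E\Big[2^{-N}\sum_\sigma H_\sigma\Big],\qquad
H_\sigma=\prod_{j=1}^N
\Big(1+\sigma_j\big[w_{f_\sigma}(Z_j)-w_{f_\sigma}(Z_j')\big]\Big).
\]

It suffices to bound the average over $\sigma$ for each fixed value of the
two samples. Let $A$ and $B$ be the sets supplied by the hypothesis for
$(Z_j)$ and $(Z_j')$, respectively. They do not depend on $\sigma$. Given
$\sigma$, choose $a\in A$ and $b\in B$ that approximate $f_\sigma$ on the
respective samples. Replacing each bracket by $w_a(Z_j)-w_b(Z_j')$ changes the
factors by amounts whose absolute values sum to at most $2Nr$. All factors,
old and new, lie in $[\frac12,\frac32]$. By the right inequality
in~\eqref{eq:log}, $H_\sigma$ is at most $e^{4Nr}$ times the new product.
Adding the positive products for the other pairs $(a,b)$ gives
\[
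H_\sigma\le e^{4Nr}\sum_{(a,b)\in A\times B}\ \prod_{j=1}^N
\Big(1+\sigma_j\big[w_a(Z_j)-w_b(Z_j')\big]\Big).
\]
There are at most $M^2$ products on the right, and each has average exactly
one over $\sigma$. Thus $2^{-N}\sum_\sigma H_\sigma\le M^2e^{4Nr}$. \qed

\end{document}
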